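# From Gaussian to Sub-Gaussian Noise in Convex Output-Feedback Control of LTI Systems: A Horizon-Independent Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that output-feedback controllers designed for Gaussian noise, including nonlinear ones, can be converted into controllers for sub-Gaussian noise at a loss that does not depend on the horizon. We consider detectable linear time-invariant (LTI) systems, convex constraints and costs, and conditionally sub-Gaussian noise with positive definite matrix variance proxies. The loss is an integer $k$ that is logarithmic in the state dimension, the output dimension and the settling time of the Kalman filter.

If the noise law is known and unaffected by the inputs, the converted closed loop is exactly an average of $k$ Gaussian closed loops with standard deviations inflated by $k$. Hence, all convex chance constraints carry over with their risk multiplied by at most $k$. If the law is unknown and may depend on the state, a single deterministic controller inherits any one finite-horizon joint chance constraint (open convex set, risk at most $0.1$) with unchanged risk, at inflation $32k$.

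Both results rest on a new probabilistic theorem: a 1-sub-Gaussian vector in $\mathbb R^N$ with known law, revealed one coordinate at a time, can be split online into $O(\log N)$ standard Gaussian vectors. The results establish existence and do not provide efficient algorithms.

## 1 Introduction

Controllers that must respect safety constraints often act on noisy, partial measurements. Stochastic Model Predictive Control (MPC) expresses safety through chance constraints, and its theory is best developed for Gaussian noise [1, 2]. Perception errors, however, are rarely Gaussian, and their distribution often changes with the state.

Ao et al. [3] model such errors as conditionally sub-Gaussian. They propagate matrix variance proxies through linear error dynamics and thereby extend one Gaussian MPC scheme to this class. Later work covers biased measurements [4] and data-driven predictors [5]. These arguments need the error to be linear in the noise, which fails under general nonlinear feedback, such as saturated control or dynamic programming. They leave a basic question open: *how much of what is achievable under Gaussian noise remains achievable under sub-Gaussian noise?*

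For a single random vector, the comparison is now well understood. Building on Talagrand [6] and Liu [7], van Handel [8] proved that a 1-sub-Gaussian vector is dominated in convex order by a universal multiple of a standard Gaussian. The multiple can be taken to be $2\sqrt2$ [9]. Following Song [10], Hua, Song and Tudose [11] proved that a vector dominated by a standard Gaussian is a sum of three dependent standard Gaussians.

A controller cannot use this decomposition, because it requires the whole vector in advance. If the noise were measured, one could treat one conditional law at a time, much as Davis and Power [12] do for convex domination. Under output feedback this fails: the controller sees only mixtures of past noise terms, and the Kalman residuals need not be martingale differences. Sums of Gaussians have been maintained online in discrepancy theory [13], but there the algorithm chooses the signs of the increments. In communication networks, Gaussian noise was shown to be the worst case by mixing long blocks of samples [14], which introduces a delay that a feedback loop cannot afford.

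In this work, we construct the decomposition causally. Our contributions are:

1. An exact online splitting of 1-sub-Gaussian vectors with known law into logarithmically many standard Gaussians (Theorem 1);
2. A splitting of the measurements of a detectable LTI system into a horizon-independent number of Gaussian records, for known exogenous noise. It converts every Gaussian controller, for all convex constraints and costs simultaneously (Theorems 2 and 3);
3. For unknown, state-dependent noise, one deterministic controller for the whole noise class, for a given finite-horizon convex cost or convex joint chance constraint (Theorem 4).

*Notation:* We write $x_{0:t}$ for $x_0,\dots,x_t$, $\|\cdot\|$ for the Euclidean or $L^2$ norm, and $\rho(A)$ for the spectral radius. The standard Gaussian measure is $\gamma$, and $\gamma(f)=\int f\,d\gamma$. Inequalities between measures hold setwise. The constants in $O(\cdot)$ are universal. Probability spaces are enlarged by independent randomness when needed.

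## 2 Problem statement

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\epsilon_t, \tag{1}$$
with $x_t\in\mathbb R^{n_x}$, $y_t\in\mathbb R^{n_y}$ and $(A,C)$ detectable. A *controller* is a sequence of Borel maps $u_t=\pi_t(y_{0:t},u_{0:t-1})$. Unless it is called deterministic, it may also use a private random seed.

**Definition 1** (Matrix variance proxy [3]). We write $X\sim\mathcal{SG}(\mu,\Sigma)$ if $\mathbb E\,e^{\theta^\top(X-\mu)}\le e^{\theta^\top\Sigma\theta/2}$ for all $\theta$.

**Assumption 1.** For known $\mu_0$ and $\Sigma_0,\Sigma_w,\Sigma_\epsilon\succ0$, we have $x_0\sim\mathcal{SG}(\mu_0,\Sigma_0)$. Given $x_0,w_{0:t-1},\epsilon_{0:t-1},u_{0:t-1}$, the pair $(w_t,\epsilon_t)$ is $\mathcal{SG}(0,\operatorname{diag}(\Sigma_w,\Sigma_\epsilon))$.

By the Cauchy–Schwarz inequality, this covers [3, Assumption 1] with $\Sigma_w=2\sigma_w^2I$ and $\Sigma_\epsilon=2\sigma_\epsilon^2I$. We call the noise *exogenous* if its joint law does not depend on the controller and it is independent of the seed. Exogenous noise may still depend on its own past.

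The benchmark is the *Gaussian model* $\mathcal G(\lambda)$. In it, $x_0-\mu_0$ and all $w_t,\epsilon_t$ are independent centered Gaussians with covariances $\lambda^2\Sigma_0$, $\lambda^2\Sigma_w$ and $\lambda^2\Sigma_\epsilon$.

We study convex specifications on the trajectory $\xi=(x_{0:T},u_{0:T})$. One example is the problem posed in [3], taken with convex $\mathcal X,\mathcal U$ and convex $\ell\ge0$:
$$\inf_\pi\ \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\,\ell(x_t,u_t)\quad\text{s.t.}\quad \Pr\{x_t\in\mathcal X,\,u_t\in\mathcal U\}\ge1-\delta\quad\forall t\in\mathbb N. \tag{2}$$
Another is the joint chance constraint $\Pr\{\xi\in\mathcal K\}\ge1-\delta$, which can require safety at all times up to $T$ together.

Let $P_t$ be the prediction error covariance of the Kalman filter for $\mathcal G(1)$. It converges to some $P\succ0$, and the stationary predictor gain $L$ satisfies $\rho(A-LC)<1$ [15]. The *settling time* $\tau$ is the smallest positive integer with
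$$\tfrac12P\preceq P_\tau\preceq2P,\qquad \rho(A-LC)^\tau\le\frac1{2n_x}. \tag{3}$$
It does not depend on $B$, the specifications, the horizon or a common scaling of the proxies.

## 3 Method

We first split a finite sub-Gaussian vector online (Section 3.1). We then transform the measurements into a signal with finite memory (Section 3.2) and split this signal block by block (Section 3.3).

### 3.1 Online splitting of sub-Gaussian vectors

**Definition 2** (Online splitting). An online splitting of a random sequence $X$ is a decomposition $X=G^1+\dots+G^m$ in which $G_t=(G^1_t,\dots,G^m_t)$ is a Borel function of the entries of $X$ up to time $t$ and of a seed independent of $X$.

The parts may depend on each other, and the rule may use the law of $X$. For a finite sequence, a joint law with $\sum_iG^i=X$ comes from an online splitting exactly when
$$G_{1:t}\text{ is independent of }X\text{ given }X_{1:t},\quad\text{for all }t. \tag{4}$$
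Indeed, under (4) one can draw $G_t$ from its conditional law given $(X_{1:t},G_{1:t-1})$. Such laws are known as causal couplings [16].

**Lemma 1** (Offline splitting [9, 11]). *For $\sigma>0$, every $X\sim\mathcal{SG}(0,\sigma^2I)$ is a sum of $3\lceil2\sqrt2\,\sigma\rceil$ standard Gaussian vectors.*

*Proof.* Let $a=\lceil2\sqrt2\,\sigma\rceil$. By [9, Thm. 1], $\mathbb Ef(X/a)\le\gamma(f)$ for all convex $f$. By [11, Thm. 1.1], this implies that $X/a$ is a sum of three standard Gaussian vectors. Repeat each of them $a$ times. ∎

For $N\ge2$, define
$$m=2\lceil\log_4N\rceil+2,\qquad k_N=6m+6\lceil6\sqrt{2m}\,\rceil=O(\log N).$$

**Lemma 2** (Dominated splitting). *Every $X\sim\mathcal{SG}(0,\frac14I)$ in $\mathbb R^N$ has an online splitting into $m$ parts whose laws satisfy $\mu_i\le3\gamma$.*

This is the main technical step, and its proof is in Appendix A.1. The idea is to add Brownian noise to the signal and filter the result. The signal minus its causal estimate is then a difference of two Gaussian processes. Sub-Gaussianity forces the estimate to have much less energy than the signal, so logarithmically many repetitions leave little behind. To control rare events, we run this cascade against the worst-case reweighting of the source.

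Domination can be upgraded to equality by using idle parts to supply the missing mass.

**Theorem 1** (Online sum of Gaussians). *Every $X\sim\mathcal{SG}(0,I)$ in $\mathbb R^N$, $N\ge2$, has an online splitting into $k_N$ parts, each with law $\mathcal N(0,I)$.*

*Proof.* Apply Lemma 2 to $X/2$. Then $\nu_i=(3\gamma-\mu_i)/2$ is a probability measure with $\nu_i\le\frac32\gamma$.

Prepare three groups of $m$ slots and choose one group uniformly at random. This group receives the online splitting of $X/2$. In the other two groups, fill slot $i$ in advance with a sample from $\nu_i$. All these samples are independent of each other and of everything else. Every slot then has law $\frac13\mu_i+\frac23\nu_i=\gamma$.

Let $V$ be the sum of the $2m$ samples. The mean of $\nu_i$ is $-\frac12$ times the mean of $\mu_i$, so $\mathbb EV=-\mathbb EX/2=0$. For independent $V_i,V_i'\sim\nu_i$, Jensen's inequality and $\nu_i\le\frac32\gamma$ give
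$$\mathbb E\,e^{\theta^\top(V_i-\mathbb EV_i)}\le\mathbb E\cosh\big(\theta^\top(V_i-V_i')\big)\le1+\tfrac94\big(e^{\|\theta\|^2}-1\big)\le e^{9\|\theta\|^2/4}.$$
Hence $V\sim\mathcal{SG}(0,9mI)$. By Lemma 1, $-V$ is a sum of $3\lceil6\sqrt{2m}\rceil$ standard Gaussians, which can also be drawn in advance. Together with the $3m$ slots, they sum to $X/2$. Use every part twice. ∎

### 3.2 Residuals with finite memory

Applied to the entire measurement record, Theorem 1 would lose a factor of order $\log T$. To avoid this, we use the structure of (1).

Normalize the noise as
$$\omega_{-1}=\Sigma_0^{-1/2}(x_0-\mu_0),\qquad \omega_t=(\Sigma_w^{-1/2}w_t,\ \Sigma_\epsilon^{-1/2}\epsilon_t).$$
Let $\tilde y_t$ be $y_t$ minus the noise-free response to $\mu_0$ and $u_{0:t-1}$. This *purified output* [17] is a fixed linear function of $\omega_{-1:t}$. Every controller can be written as a causal function of $\tilde y$, and conversely.

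**Lemma 3** (Finite memory). *Let $M=(n_x+1)\tau$. There is a causal linear map $\tilde y\mapsto q$, with $q_t\in\mathbb R^{n_y}$ and a causal inverse, such that:*

*(a) for standard Gaussian $\omega$ and every $T$, the covariance $\Gamma_T$ of $q_{0:T}$ satisfies $\frac18I\preceq\Gamma_T\preceq8I$;*

*(b) for $t\ge M$, $q_t$ depends only on $\omega_{t-M+1:t}$.*

*Proof.* Starting from $\hat x_0=0$, run
$$\hat x_{t+1}=A\hat x_t+L_t(\tilde y_t-C\hat x_t),\qquad r_t=S_t^{-1/2}(\tilde y_t-C\hat x_t).$$
For $t<\tau$, use the Kalman gain $L_t$ and innovation covariance $S_t$ of $\mathcal G(1)$. For $t\ge\tau$, use their stationary values $L$ and $S$.

For standard Gaussian $\omega$, the vector $r_{0:\tau-1}$ is standard Gaussian. It is independent of the prediction error $e_\tau\sim\mathcal N(0,P_\tau)$ and of later noise. The covariance of $r_{\tau:T}$ has the form $OP_\tau O^\top+R$ with $R\succeq0$. Moreover, $OPO^\top+R=I$, because the stationary filter has white innovations. By (3), the covariance of $r_{0:T}$ lies between $\frac12I$ and $2I$.

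We now form a parity relation, as in fault detection [18]. With $\Phi=A-LC$ and $r_t=0$ for $t<0$, set
$$p(z)=\det(I-z^\tau\Phi^\tau)=\sum_{j=0}^{n_x}c_jz^{j\tau},\qquad q_t=\sum_{j=0}^{n_x}c_jr_{t-j\tau}.$$
Since $c_0=1$, the map $\tilde y\mapsto q$ has a causal inverse. Factoring $p$ over the eigenvalues of $\Phi$ and using (3) gives $\frac12\le|p(z)|\le2$ for $|z|\le1$. The lower triangular Toeplitz matrices of $p$ and $1/p$ therefore have norm at most $2$, which proves (a).

For $t\ge M$, let $s=t-n_x\tau\ge\tau$. Then $q_t$ is a linear function of $\omega_{s:t}$ plus the term $S^{-1/2}C\sum_jc_j\Phi^{(n_x-j)\tau}e_s$. This term vanishes by the Cayley–Hamilton theorem for $\Phi^\tau$, which proves (b). ∎

### 3.3 Splitting the measurements

From now on, let
$$N=(n_x+1)\,n_y\,\tau,\qquad k=24k_N+12=O\big(\log(2n_xn_y\tau)\big). \tag{5}$$

**Theorem 2** (Horizon-independent splitting). *Let Assumption 1 hold with exogenous noise of known law. There is an online splitting $\tilde y=\sum_{i=1}^k\tilde y^i$, defined for all $t\in\mathbb N$, with the following property. For every $T$, there are standard Gaussian vectors $\omega^1,\dots,\omega^k$ such that $\omega_{-1:T}=\sum_i\omega^i$ and $\tilde y^i_{0:T}$ is the purified output generated by $\omega^i$.*

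The controller computes only the $\tilde y^i$. The vectors $\omega^i$ are used in the analysis.

*Proof.* **Alternating blocks.** Let $q^{(b)}\in\mathbb R^N$ collect $q_t$ for $bM\le t<(b+1)M$, in time order. For $b\ge2$, Lemma 3(b) shows that $q^{(b)}$ involves only noise from time $(b-1)M$ onwards. The blocks $q^{(0)},\dots,q^{(b-2)}$ involve only earlier noise.

By iterated conditioning, as in [3, Thm. 1], and by Lemma 3(a), the law of $q^{(b)}/3$ given $q^{(0)},\dots,q^{(b-2)}$ is almost surely $\mathcal{SG}(0,I)$. For $b\le1$, the same holds without conditioning.

Apply Theorem 1 to this conditional law, with a fresh seed for every block. The splitting can be chosen measurably in the law. Indeed, conditional distributions have versions that are jointly Borel in the underlying law, so the conditions in Theorem 1, including (4), define a Borel set. The Jankov–von Neumann theorem then gives a selection that is Borel after a change on a null set [19, Ch. 7].

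Each part of block $b$ is standard Gaussian given the data and seeds of blocks $0,\dots,b-2$. Hence the $i$th parts of the even blocks are independent standard Gaussians. Concatenate them, and fill the odd blocks with $(-1)^i$ times a common independent white Gaussian sequence. The fillers cancel because $k_N$ is even. Repeating this for the odd blocks gives an online splitting
$$q/3=G^1+\dots+G^{2k_N}$$
into white standard Gaussian sequences.

**Restoring the covariance.** Add to the seed two independent centered Gaussian sequences $V,V'$ whose sections have covariances $\Gamma_T-\frac1{16}I$ and $\Gamma_T$. The $4k_N$ sequences $G^i/4\pm V$ have covariance $\Gamma_T$ and sum to $q/6$. Take six copies of each, together with six copies of each of $\pm V'$. These are $k$ Gaussian sequences that sum to $q$. The causal inverse from Lemma 3 turns them into the $\tilde y^i$.

**The unobserved noise.** Fix $T$ and write $q_{0:T}=H\omega$, where $\omega=\omega_{-1:T}$ and $HH^\top=\Gamma_T$. Let $H^\dagger=H^\top\Gamma_T^{-1}$ and $\Pi=I-H^\dagger H$. If $Q\sim\mathcal N(0,\Gamma_T)$ and $E\sim\mathcal N(0,I)$ are independent, then $H^\dagger Q+\Pi E$ is standard Gaussian, and $H$ maps it to $Q$.

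Since $\omega\sim\mathcal{SG}(0,I)$, Lemma 1 gives $\omega/2=E^1+\dots+E^6$ with standard Gaussians $E^a$, which we take independent of the seed. Let $E^0$ be a further independent standard Gaussian. As the $\omega^i$, take
$$H^\dagger(G^i/4\pm V)\pm\Pi E^0\quad\text{(six copies of each, with matching signs)},$$
$$\pm H^\dagger V'+\Pi E^a\quad(a=1,\dots,6).$$
These vectors are standard Gaussian and generate the required outputs. Their sum is $H^\dagger H\omega+\Pi\omega=\omega$. ∎

## 4 Sub-Gaussian output-feedback control

### 4.1 Known noise distribution

Let $\pi$ be any controller, for example a stochastic MPC scheme designed for $\mathcal G(k)$. The converted controller $\pi^\sharp$ runs $k$ copies of $\pi$ with independent seeds. At time $t$, it performs three steps:

1. Split $\tilde y_t=\sum_i\tilde y^i_t$ as in Theorem 2.
2. Give the purified output $k\tilde y^i_t$ to copy $i$, which returns $u^i_t$.
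3. Apply $u_t=\frac1k\sum_iu^i_t$.

**Theorem 3** (Closed-loop properties). *Let Assumption 1 hold with exogenous noise of known law. For every $T$, the trajectory of (1) under $\pi^\sharp$ satisfies*
$$\xi=\frac1k\sum_{i=1}^k\xi^i,$$
*where each $\xi^i$ has the law of the trajectory $\xi^{\mathcal G}$ of $\pi$ under $\mathcal G(k)$. Consequently, for every convex Borel set $\mathcal K$ and every convex function $J\ge0$,*
$$\Pr\{\xi\notin\mathcal K\}\le k\Pr\{\xi^{\mathcal G}\notin\mathcal K\},\qquad \mathbb EJ(\xi)\le\mathbb EJ(\xi^{\mathcal G}). \tag{6}$$

*Proof.* Let $\xi^i$ be the trajectory generated by the inputs $u^i$ and the normalized noise $k\omega^i$. Its purified output is $k\tilde y^i$, so it is a closed-loop trajectory of $\pi$ under $\mathcal G(k)$. Trajectories are affine in $(u,\omega)$, and $(u,\omega)=\frac1k\sum_i(u^i,k\omega^i)$. This proves the identity. The bounds (6) follow from the union bound and Jensen's inequality. ∎

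The controller $\pi^\sharp$ does not depend on $T$, $\mathcal K$ or $J$. In particular, if $\pi$ is feasible for (2) under $\mathcal G(k)$ with risk $\delta/k$, then $\pi^\sharp$ is feasible with risk $\delta$ and has no larger average cost. Convex hard input constraints are preserved almost surely.

### 4.2 Unknown and state-dependent noise distributions

We now assume that only $\mu_0$ and the proxies are known, and we allow the noise to react to the inputs. The following lemma replaces a Gaussian chance constraint by a convex cost. It is proved in Appendix A.2.

**Lemma 4** (Convex surrogate). *Fix $T$, an open convex set $\mathcal K$, $\lambda>0$ and $0<\delta\le0.1$. Suppose that some controller achieves $\Pr\{\xi\notin\mathcal K\}\le\delta$ under $\mathcal G(32\lambda)$. Then there are a convex Lipschitz function $J\ge\mathbf 1_{\mathcal K^c}$ and a controller with square-integrable inputs such that $\mathbb EJ(\xi)<\delta$ under $\mathcal G(\lambda)$.*

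**Theorem 4** (One controller for the whole class). *Fix any horizon $T$, and let $k$ be given by (5).*

*(a) Let $J\ge0$ be convex with at most quadratic growth. Suppose that some controller has square-integrable inputs and expected cost $J^{\mathcal G}$ under $\mathcal G(k)$. Then, for every $\eta>0$, one deterministic controller achieves $\mathbb EJ(\xi)\le J^{\mathcal G}+\eta$ for all noise satisfying Assumption 1.*

*(b) Let $\mathcal K$ be open and convex, and let $0<\delta\le0.1$. Suppose that some controller achieves $\Pr\{\xi\in\mathcal K\}\ge1-\delta$ under $\mathcal G(32k)$. Then one deterministic controller achieves $\Pr\{\xi\in\mathcal K\}\ge1-\delta$ for all noise satisfying Assumption 1.*

*Proof.* (a) Let $\mathcal P$ be the set of laws of $\omega_{-1:T}$ that satisfy
$$\mathbb E\big[\phi(\omega_{-1:t-1})\big(e^{\theta^\top\omega_t}-e^{\|\theta\|^2/2}\big)\big]\le0$$
for all $-1\le t\le T$, all $\theta$ and all bounded continuous $\phi\ge0$. These are exactly the conditionally sub-Gaussian laws. The set $\mathcal P$ is convex and weakly closed, and it has uniformly bounded fourth moments. It is therefore weakly compact.

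Let $\mathcal C$ be the convex set of bounded, continuous, causal maps $\tilde y\mapsto u$. The expected cost is convex on $\mathcal C$. It is affine on $\mathcal P$, and weakly continuous by uniform integrability. Fan's minimax theorem [20] gives
$$\inf_{\mathcal C}\max_{\mathcal P}\mathbb EJ=\max_{\mathcal P}\inf_{\mathcal C}\mathbb EJ. \tag{7}$$

Fix a law in $\mathcal P$ and regard it as exogenous noise, extended by zeros after time $T$. Theorem 3 gives a controller with square-integrable inputs and cost at most $J^{\mathcal G}$. Averaging its inputs over the seed, for fixed $\tilde y$, preserves causality and does not increase the cost.

Each averaged input is an $L^2$ limit of bounded continuous functions of $\tilde y_{0:t}$. The cost is $L^2$-continuous because $J$ is convex with quadratic growth. Hence (7) is at most $J^{\mathcal G}$, and some controller in $\mathcal C$ has cost at most $J^{\mathcal G}+\eta$ on all of $\mathcal P$.

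Finally, close the loop with this controller and any noise satisfying Assumption 1. Since the controller is deterministic, the trajectory is a fixed function of $\omega$. The closed-loop law of $\omega$ belongs to $\mathcal P$, so the bound applies.

(b) Apply Lemma 4 with $\lambda=k$, and then (a) with $\eta=\delta-J^{\mathcal G}>0$. ∎

This determines the tolerable noise level up to a logarithmic factor.

**Corollary 1.** *Fix $T$, $\mathcal K$ and $\delta$ as in Theorem 4(b). Let $\lambda_{\mathcal G}$ be the supremum of the $\lambda>0$ for which the joint chance constraint can be met under $\mathcal G(\lambda)$. Let $\lambda_{\mathcal{SG}}$ be the supremum of those for which one controller meets it for all noise satisfying Assumption 1 with proxies scaled by $\lambda^2$. With $\sup\emptyset=0$,*
$$\lambda_{\mathcal{SG}}\le\lambda_{\mathcal G}\le32k\,\lambda_{\mathcal{SG}}.$$

*Proof.* The Gaussian model belongs to the class, which gives the first inequality. The second follows from Theorem 4(b), since $k$ is invariant under scaling. ∎

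**Remark 1.** Theorem 3 transfers all convex specifications at once, but requires a known exogenous law. Theorem 4 covers the full noise class, but its controller depends on the chosen finite-horizon specification. We do not prove that the stagewise constraints in (2) transfer simultaneously when the law is unknown.

## 5 Conclusion

For detectable LTI systems with convex specifications, Gaussian output-feedback guarantees extend to sub-Gaussian noise in the two senses described in Remark 1. No linearity of the controller is needed. The loss is logarithmic in the dimensions and the filter settling time, and it is independent of the horizon, the actuation and the shape of the constraints.

The constants are large, the constructions use exact nonlinear filters and minimax arguments, and we do not claim that the logarithmic order is optimal. Computable approximations with moderate constants are a natural next step.

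## A Appendix

### A.1 Proof of Lemma 2

The reweighting below is the usual duality between risk-sensitive control and games [21]. The energy estimate adapts the information-theoretic decoupling inequality [22] to a source with feedback. Noncausal estimation in Gaussian noise was used for comparison theorems in [9, 23].

Let $d=\lceil\log_4N\rceil$, so that $m=2d+2$. We first prove that
$$\inf_{\text{online splittings}}\ \mathbb E\sum_{i=1}^mf_i(G^i)\le3\sum_{i=1}^m\gamma(f_i) \tag{8}$$
for all bounded Lipschitz $f_i\ge0$. By adding a small constant and rescaling, we may assume $\inf f_i>0$ and $\sum_i\gamma(f_i)=1$. Put $F(g)=\sum_if_i(g^i)$.

**Dynamic programming.** Let $p_t(dx_t\mid x_{1:t-1})$ be the conditional laws of $X$. A history $g_{1:t}$ determines $x_{1:t}=\sum_ig^i_{1:t}$. Define $V_N=F$ and
$$U_t(g_{1:t-1},x_t)=\inf\Big\{V_t(g_{1:t}):\sum_ig^i_t=x_t\Big\},$$
$$V_{t-1}(g_{1:t-1})=\int U_t(g_{1:t-1},x_t)\,p_t(dx_t\mid x_{1:t-1}).$$
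These functions lie between $\inf F>0$ and $\sup F$. In the coordinates $(x,g^1,\dots,g^{m-1})$, backward induction shows that they are Borel and uniformly Lipschitz in $(g^1,\dots,g^{m-1})$. The infima can thus be taken over a countable set, and Borel near-minimizers exist. Hence the left side of (8) is at most $V_0$. We show that $V_0\le3$.

**A cascade of filters.** Let $b^1,\dots,b^{d+1}$ be independent scalar Brownian motions on $[0,N]$. We construct an auxiliary source $Z$ and a splitting $g$ of it by induction on $t$.

Given $g_{1:t-1}$, use fresh randomness to draw $Z_t$ from the probability measure
$$\frac{U_t(g_{1:t-1},x)}{V_{t-1}(g_{1:t-1})}\;p_t(dx\mid Z_{1:t-1}).$$
Set $Z^0(s)=Z_t$ for $s\in[t-1,t)$. On this interval, define successively for $j=1,\dots,d+1$
$$Y^j(s)=b^j(s)+\int_0^sZ^{j-1},\qquad Z^j(s)=\mathbb E[Z^0(s)\mid\mathcal F^j_s],\qquad W^j(s)=Y^j(s)-\int_0^sZ^j.$$
Here $\mathcal F^j$ is the filtration generated by $Y^j,b^{j+1},\dots,b^{d+1}$, and we take progressively measurable versions. Let $g_t$ list the increments over $[t-1,t]$ of the $m$ processes
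$$W^1,\dots,W^d,\quad -b^1,\dots,-b^{d+1},\quad Y^{d+1}.$$
Since $W^j-b^j=\int(Z^{j-1}-Z^j)$ and $Y^{d+1}-b^{d+1}=\int Z^d$, these increments sum to $Z_t$. This completes the induction step. The reweighting factors are bounded, so all $Z^j$ are square integrable.

Let $\mathcal F^0$ be generated by $Z^0$ and all $b^j$. The filtrations decrease in $j$, and every $b^j$ is an $\mathcal F^0$-Brownian motion. Thus $Z^j(s)=\mathbb E[Z^{j-1}(s)\mid\mathcal F^j_s]$, and $W^j$ is a continuous $\mathcal F^j$-martingale with quadratic variation $s$. It is therefore a Brownian motion, which is the innovations theorem [24]. In particular, $g^1,\dots,g^{m-1}$ are standard Gaussian.

**Changes of measure.** Let $\mathbb P$ be the probability measure of this construction. Put $D=\prod_tU_t/V_{t-1}$ and $\kappa=\mathbb E\ln D$. Since $U_t\le V_t$ along the path, $D\le F(g)/V_0$. Therefore
$$\ln V_0\le\mathbb E\ln F(g)-\kappa. \tag{9}$$

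Dividing by $D$ removes the reweighting at every step. Hence, under $\mathbb P^0=D^{-1}\mathbb P$, the vector $Z$ has the law of $X$ and is independent of the Brownian motions, whose joint law is unchanged. By Jensen's inequality, $\kappa\ge0$ and, for integrable $\Theta$,
$$\mathbb E\,\Theta\le\kappa+\ln\mathbb E^0e^{\Theta}. \tag{10}$$

Define
$$\mathcal E_j=\exp\Big(-\int_0^NZ^{j-1}\,db^j-\tfrac12\|Z^{j-1}\|^2\Big).$$
Girsanov's theorem, after localization, gives
$$\mathbb E[\mathcal E_j\Psi(Y^j)]\le\mathbb E\,\Psi(b^j)\quad\text{for all measurable }\Psi\ge0. \tag{11}$$
The same inequality holds under $\mathbb P^0$ conditionally on $Z$ and $(b^i)_{i\ne j}$.

**Decay of energy.** Let $a_j=\mathbb E\|Z^j\|^2$, with norms in $L^2[0,N]$. Integrating the sub-Gaussian bound over $\theta\sim\mathcal N(0,2I)$ gives $\mathbb E^0e^{\|Z\|^2}\le2^{N/2}$. By (10),
$$a_0\le\kappa+\tfrac N2\ln2.$$

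For $1\le j\le d$, write $Z^j=\Xi(Y^j,b^{j+1},\dots,b^{d+1})$ with a measurable $L^2$-valued map $\Xi$. Put $\Xi'=\Xi(b^j,\dots,b^{d+1})$. The conditional form of (11) yields
$$\mathbb E^0\Big[\mathcal E_j\,e^{4\langle Z^j,Z^0\rangle-2\|Z^j\|^2}\Big]\le\mathbb E^0e^{4\langle\Xi',Z^0\rangle-2\|\Xi'\|^2}\le1.$$
The last step holds because, under $\mathbb P^0$, $Z\sim\mathcal{SG}(0,\frac14I)$ is independent of $\Xi'$, and $Z\mapsto Z^0$ is a linear isometry.

Under $\mathbb P$, we have $\mathbb E\langle Z^j,Z^0\rangle=a_j$ and $\mathbb E\ln\mathcal E_j=-a_{j-1}/2$. Thus (10) gives $a_j\le\frac14a_{j-1}+\frac12\kappa$. Since $4^d\ge N$, induction yields
$$a_d\le\kappa+\tfrac12\ln2. \tag{12}$$

**Bounding the value.** Let $\alpha=\gamma(f_m)$ and $F'=\sum_{i<m}f_i(g^i)$, so that $\mathbb EF'=1-\alpha$. We have
$$F(g)\le(1+F')\max\{1,f_m(g^m)\}.$$
Jensen's inequality gives $\mathbb E\ln(1+F')\le\ln(2-\alpha)$. Together with (11) for $j=d+1$, it also gives
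$$\mathbb E\ln\max\{1,f_m(g^m)\}\le\tfrac12a_d+\ln(1+\alpha).$$
Since $(2-\alpha)(1+\alpha)\le\frac94$, (9) and (12) imply
$$\ln V_0\le\ln\tfrac94+\tfrac14\ln2-\tfrac12\kappa<\ln3.$$
This proves (8).

**Separation.** Let $\mathcal M$ be the convex set of tuples $(\mu_1,\dots,\mu_m)$ of laws attained by online splittings. Let $\mathcal B$ be the weakly compact convex set of tuples of probability measures bounded by $3\gamma$.

Suppose that the weak closure of $\mathcal M$ misses $\mathcal B$. By the Hahn–Banach theorem, there are bounded Lipschitz $f_i$ with
$$\inf_{\mathcal M}\sum_i\mu_i(f_i)>\max_{\mathcal B}\sum_i\mu_i(f_i)=\sum_i\big[s_i+3\gamma\big((f_i-s_i)_+\big)\big],$$
where $s_i$ is a $\frac23$-quantile of $f_i$ under $\gamma$. This contradicts (8) for the functions $(f_i-s_i)_+$.

Hence there is a sequence of online splittings whose marginals converge to an element of $\mathcal B$. The joint laws of $(X,G)$ are tight, so a subsequence converges, and the limit satisfies $\sum_iG^i=X$. Condition (4) is equivalent to
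$$\mathbb E\big[\phi(G_{1:t},X_{1:t})\big(\psi(X)-\mathbb E[\psi(X)\mid X_{1:t}]\big)\big]=0$$
for all bounded continuous $\phi,\psi$. The law of $X$ is the same along the sequence. The second factor can therefore be approximated in $L^1$ by bounded continuous functions of $X$, uniformly along the sequence. Thus (4) passes to the limit, which is the required splitting. ∎

### A.2 Proof of Lemma 4

Since $\Sigma_\epsilon\succ0$, the map $\omega\mapsto\tilde y_{0:T}$ has full row rank. By Gram–Schmidt, the vector $\omega/(32\lambda)$ has orthonormal coordinates $z=(z_0,\dots,z_{T+1})$ such that $z_{0:t}$ and $\tilde y_{0:t}$ determine each other for every $t\le T$. The last block is never observed. Under $\mathcal G(32\lambda)$, $z$ is standard Gaussian.

Fix a seed for which the given controller fails with probability at most $\delta$, and let $\xi^\pi(z)$ be its trajectory. For large $R$, the set
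$$\mathcal A=\{z:\xi^\pi(z)\in\mathcal K,\ \|\xi^\pi(z)\|\le R\}$$
satisfies $\gamma(\mathcal A^c)\le1.1\delta\le0.11$.

**Disturbances of unit energy.** Let $v$ with $\|v\|\le1$ be revealed block by block. We choose $g$ online such that both $g$ and $v-g$ lie in $\mathcal A$.

Let $h_t(z_{0:t})$ be the Gaussian integral of $\mathbf 1_{\mathcal A^c}$ over the remaining blocks, and put
$$\Lambda_t=\sqrt{h_t(g_{0:t})}+e^{(1-\|v_{0:t}\|^2)/2}\sqrt{h_t(v_{0:t}-g_{0:t})}.$$
Initially, $\Lambda_{-1}\le(1+\sqrt e)\sqrt{0.11}<1$. For any $h\ge0$, the Gaussian shift formula and the Cauchy–Schwarz inequality give
$$\int\sqrt{h(v_t-g_t)}\,\gamma(dg_t)\le e^{\|v_t\|^2/2}\sqrt{\gamma(h)}.$$
Together with Jensen's inequality for the first term, this shows $\int\Lambda_t\,\gamma(dg_t)\le\Lambda_{t-1}$.

We can therefore draw $g_t$ from $\gamma$ conditioned on $\{\Lambda_t\le\Lambda_{t-1}\}$, a set of positive measure. At the end, $\Lambda_{T+1}<1$ and $h_{T+1}=\mathbf 1_{\mathcal A^c}$, so $g,v-g\in\mathcal A$.

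Averaging over these draws, define
$$\beta(v)=\tfrac12\,\mathbb E\big[\xi^\pi(g)+\xi^\pi(v-g)\big]\in\mathcal K.$$
This is a trajectory for the noise $v/2$. It has norm at most $R$, and its input at time $t$ depends only on $v_{0:t}$.

**Arbitrary disturbances.** Every $v$ can be cut online into at most $1+3\|v\|^2$ pieces $v^j$ of norm at most one, with $v=\sum_jv^j$. Append $v_t$ to the current piece if its norm stays at most one. Otherwise, close that piece, divide $v_t$ into $\lceil\|v_t\|\rceil$ equal pieces, and open a new empty piece.

In the second case, the closed piece and $v_t$ have combined energy $a>1$, and they account for at most $2+\sqrt a\le3a$ pieces. This gives the count.

A piece that vanishes up to time $t$ contributes nothing to the inputs of $\beta(v^j)-\beta(0)$ up to time $t$. Hence the inputs of $\sum_j(\beta(v^j)-\beta(0))$ are causal in $v$.

**The controller.** Let $z$ be standard Gaussian. Let $z'$ be its image under the increasing triangular (Knothe–Rosenblatt) map from $\gamma$ to $\gamma(\cdot\mid\mathcal A)$. This map is causal. By Talagrand's inequality for triangular maps [25, 26], its mean squared displacement is at most twice the relative entropy of the target with respect to $\gamma$. Thus $v=z-z'$ satisfies
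$$\mathbb E\|v\|^2\le2\ln\frac1{\gamma(\mathcal A)}\le2.5\,\delta.$$
Define
$$\zeta=\beta(0)+\frac1{32}\Big[\xi^\pi(z')-\beta(0)+2\sum_j\big(\beta(v^j)-\beta(0)\big)\Big].$$
This affine combination of trajectories is a trajectory for the noise $(z'+v)/32=z/32$, and its inputs are causal in $z$. It is therefore the closed loop of a controller under $\mathcal G(\lambda)$. Its inputs are square integrable because $v$ has finite moments of all orders.

Let $\varphi$ be the Minkowski functional of $\mathcal K-\beta(0)$, an open convex neighborhood of the origin. It is sublinear and Lipschitz, and $\varphi(\xi-\beta(0))<1$ exactly when $\xi\in\mathcal K$. Hence
$$J(\xi)=\big(2\varphi(\xi-\beta(0))-1\big)_+$$
is convex, Lipschitz and at least $\mathbf 1_{\mathcal K^c}$. By sublinearity, $\varphi(\zeta-\beta(0))\le(3+6\|v\|^2)/32$. Therefore
$$\mathbb EJ(\zeta)\le\tfrac{12}{32}\,\mathbb E\|v\|^2\le\tfrac{30}{32}\,\delta<\delta.\qquad∎$$
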